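\documentclass[letterpaper, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Lemma}[Theorem]{\bf Lemma}
\newtheorem{Corollary}[Theorem]{\bf Corollary}
\newtheorem{Assumption}[Theorem]{\bf Assumption}
\newtheorem{Algorithm}[Theorem]{\bf Algorithm}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Convex scenario-based Stochastic MPC with separately sampled models and trajectories: additive sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictive controller built on an identified model faces uncertainty in both the dynamics and the disturbances. A natural specification is that the constraints be violated with probability at most $\varepsilon_1$ for all but a fraction $\varepsilon_2$ of the models. Micheli and Lygeros meet it, with $d$ decision variables and confidence $1-\beta$, using on the order of $(d+\ln\frac1\beta)/(\varepsilon_1\varepsilon_2)$ models and as many recorded trajectories. We show that, if every sampled model is combined with every trajectory, then $\frac{2}{\varepsilon_1}(d+\ln\frac2\beta)$ trajectories and $\frac{2}{\varepsilon_2}(d+\ln\frac2\beta)$ models suffice. The two sample sets are assumed to be independent, and the scenario programs to be convex and uniquely solvable, with a cost fixed before sampling. Sparser combinations keep both sample sizes of this order without increasing the order of the number of constraints. Lower bounds show that all three orders are optimal in the worst case when $\varepsilon_1,\varepsilon_2,\beta\le 1/2$.
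\end{abstract}

\section{Introduction}
Model Predictive Control (MPC) enforces state and input constraints through predictions. When the model is identified from data, these predictions are wrong for two reasons: the disturbances are random, and the model differs from the plant. Robust MPC protects against all realizations in a bounded set, while Stochastic MPC tolerates violations of small probability in exchange for a lower cost.

The scenario approach~\cite{cc06,cg08,cal10} makes chance constraints tractable by imposing them on samples. For a convex program in $d$ variables, a violation level $\varepsilon$ is reached with confidence $1-\beta$ from $O(D/\varepsilon)$ samples, where $D=d+\ln(1/\beta)$. It has been applied to MPC with known dynamics in~\cite{pgl12} and with random parameters in~\cite{cf13}.

Micheli and Lygeros~\cite{ml22} keep the two uncertainties apart through a nested chance constraint, with a level $\varepsilon_1$ for the disturbance and a level $\varepsilon_2$ for the model. They match each sampled model with its own historical trajectory and use Markov's inequality to pass to a single chance constraint at level $\varepsilon_1\varepsilon_2$. This takes $O(D/(\varepsilon_1\varepsilon_2))$ trajectories, so that protection against model error multiplies the experimental effort by $1/\varepsilon_2$.

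Several refinements of scenario theory replace $d$ by a structural rank~\cite{sfm13,zg15} or by an observed complexity~\cite{cal26a}. Used in the argument of~\cite{ml22}, they leave the product $\varepsilon_1\varepsilon_2$ in place. Two layers of sampling appear in~\cite{sap24}, where a policy is certified from data collected in each sampled environment. Combining two sample sets is itself an old idea, familiar from double-loop Monte Carlo and studied in learning theory for networked and high-arity samples~\cite{wrg13,cm24,co26}. Those learning results concern a risk averaged over both sources, which would again have to be brought to the level $\varepsilon_1\varepsilon_2$. Closest to our method are the results of~\cite{cgc15,ccg26,cal26b}, which certify properties that a scenario program does not enforce. To our knowledge, the dependence on the two levels in~\cite{ml22} has not been improved.

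Here we let models share trajectories. We consider independent samples of models and trajectories, and convex, uniquely solvable programs with a fixed cost. The main result, Theorem~\ref{Thm:Main}, bounds the probability of failure by a sum of two binomial tails, one for each source. The tail for the trajectories is exactly the classical one for \emph{known} dynamics, and the total sample size drops from $O(D/(\varepsilon_1\varepsilon_2))$ to $O(D/\varepsilon_1+D/\varepsilon_2)$. Using all combinations enlarges the program by a factor of order $D$. We remove this factor by using only some of them, and we prove worst-case lower bounds on the numbers of trajectories, models and constraints.

Section~\ref{Sec:Problem} states the problem and Section~\ref{Sec:Background} collects the scenario results that we use. Section~\ref{Sec:Main} contains the new upper and lower bounds. Section~\ref{Sec:Numerics} compares sample sizes on an example, and Section~\ref{Sec:Conclusion} lists open questions.

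\section{Problem formulation}\label{Sec:Problem}
We use the setting of~\cite{ml22}. The plant is
\begin{equation}\label{eq:dyn}
x_{t+1}=A(\vartheta)x_t+B(\vartheta)u_t+\eta_t ,
\end{equation}
where the distribution $\PP_\vartheta$ of the parameter describes what is known about the dynamics. Over a horizon $T$, stack the future states, inputs and disturbances into $\boldsymbol{x}_+$, $\boldsymbol{u}$ and $\boldsymbol{\eta}$, and take a causal policy $\boldsymbol{u}=\Gamma+\Lambda\boldsymbol{\eta}$. The vector $z\in\mathbb{R}^d$ collects the free entries of $\Gamma$ and $\Lambda$ and any slack variables. For a given initial state, $\vartheta$ and $\boldsymbol{\eta}$, the pair $(\boldsymbol{x}_+,\boldsymbol{u})$ is affine in $z$. We write the state and input constraint $f(\boldsymbol{x}_+,\boldsymbol{u})\le0$ as $\tilde f(z,\vartheta,\boldsymbol{\eta})\le 0$.

\begin{Assumption}[Two sample sets]\label{As:Samples}
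We have $\boldsymbol{\eta}=r(\vartheta,\xi)$, where $r$ is known and $\xi\sim\PP_\xi$ is independent of $\vartheta$. The samples $\vartheta^1,\dots,\vartheta^N\sim\PP_\vartheta$ and $\xi^1,\dots,\xi^M\sim\PP_\xi$ are mutually independent.
\end{Assumption}

Both scenario constructions of~\cite{ml22} have this form. In the first, $\xi$ is the disturbance sequence itself. In the second, $\xi$ is a recorded state-input trajectory and $r$ returns the residuals $x_{t+1}-A(\vartheta)x_t-B(\vartheta)u_t$, so that $\boldsymbol{\eta}$ does depend on $\vartheta$. We call the $\vartheta^i$ \emph{models} and the $\xi^j$ \emph{trajectories}. Neither distribution needs to be known.

Put $g(z,\vartheta,\xi)=\tilde f(z,\vartheta,r(\vartheta,\xi))$. For levels $\varepsilon_1,\varepsilon_2\in(0,1)$, fixed throughout, define
\begin{align*}
V(z,\vartheta)&=\PP_\xi\{g(z,\vartheta,\xi)>0\},\\
\cU(z)&=\{\vartheta: V(z,\vartheta)>\varepsilon_1\},\\
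R(z)&=\PP_\vartheta(\cU(z)).
\end{align*}
The models in $\cU(z)$ are called \emph{unsafe} for $z$. The finite horizon problem with the nested chance constraint of~\cite{ml22} is
\begin{equation}\label{eq:FHOC}
\min_{z\in\cZ}\ c(z)\qquad\text{s.t.}\quad R(z)\le\varepsilon_2 .
\end{equation}

\begin{Assumption}[Convexity and solvability]\label{As:Convex}
The set $\cZ\subseteq\mathbb{R}^d$ is closed and convex, and $c$ and all $g(\cdot,\vartheta,\xi)$ are real-valued convex functions on $\mathbb{R}^d$. The cost $c$ does not depend on the samples in Assumption~\ref{As:Samples}. Under every finite, possibly empty, collection of constraints $g(z,\vartheta,\xi)\le0$, the cost has a unique minimizer in $\cZ$.
\end{Assumption}

For instance, $c$ may be the expected cost, a nominal cost, or an average over a separate batch of samples. As usual, all maps and events are assumed measurable. The symbol $\PP$ without a subscript refers to the samples and to any auxiliary randomization, and $\II$ denotes an indicator.

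\section{Background: Scenario MPC with a single sample set}\label{Sec:Background}
Let
\begin{equation*}
\Phi(L,k,\varepsilon)=\sum_{i=0}^{k-1}\binom{L}{i}\varepsilon^i(1-\varepsilon)^{L-i}
\end{equation*}
be the probability that a $\mathrm{Bin}(L,\varepsilon)$ variable is less than $k$. For $\beta\in(0,1)$ we have $\Phi(L,k,\varepsilon)\le\beta$ whenever~\cite{atlr15}
\begin{equation}\label{eq:explicit}
L\varepsilon\ \ge\ k-1+\ln\tfrac1\beta+\sqrt{2(k-1)\ln\tfrac1\beta}\ .
\end{equation}

Consider i.i.d.\ scenarios $\delta^1,\dots,\delta^L\sim\PP_\delta$, closed convex sets $\cZ_\delta$, and the Scenario Program (SP)
\begin{equation}\label{eq:SP1}
\min_{z\in\cZ}\ c(z)\qquad\text{s.t.}\quad z\in\cZ_{\delta^i},\quad i=1,\dots,L.
\end{equation}
Denote its solution by $z^*$ and let $v(z)=\PP_\delta\{z\notin\cZ_\delta\}$.

\begin{Theorem}[\cite{cc06,cg08,cal10}]\label{Thm:Classical}
Let $c$ be a fixed convex cost, and let~\eqref{eq:SP1} have a unique solution for every finite list of scenarios, including the empty one. Then:
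\begin{enumerate}
\item[(a)] every list contains at most $d$ scenarios that alone give the same solution;
\item[(b)] $\PP\{v(z^*)>\varepsilon\}\le\Phi(L,d,\varepsilon)$ for all $\varepsilon\in(0,1)$.
\end{enumerate}
\end{Theorem}

See~\cite[Secs.~1.2 and~3]{cal26a} for this form of the statement, which allows degenerate programs and feasible sets with empty interior; the latter case is credited there to Zhang and Yang. We will often use the fact that adding constraints which the current solution satisfies leaves it unchanged.

The main theorem of~\cite{ml22} takes $\delta^i=(\vartheta^i,\xi^i)$, so that $M=N$, and guarantees feasibility for~\eqref{eq:FHOC} with confidence $1-\beta$ if
\begin{equation}\label{eq:ML}
\Phi(N,d,\varepsilon_1\varepsilon_2)\le\beta .
\end{equation}

The program in~\cite{ml22} is written with the cost averaged over the scenarios that also define the constraints. We read that theorem with a fixed cost, because Theorem~\ref{Thm:Classical}(b), on which it rests, can fail otherwise. To see this, let $\delta$ be uniform on $\{1,\dots,J\}$. Choose generic $w_1,\dots,w_J\in\mathbb{R}^2$, so that the sums over distinct multisets of $L$ indices have distinct directions. Let $\cZ_\delta$ be the convex hull of the normalized sums over the multisets containing $\delta$. With the cost $-\frac1L\sum_i w_{\delta^i}^\top z$, the solution is the normalized sum over the observed multiset. This point of the unit circle lies in $\cZ_\delta$ only if $\delta$ was observed, so $v(z^*)\ge1-L/J$.

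We also need a bound for a property that~\eqref{eq:SP1} does not enforce. The next lemma is a special case of a recent theorem of Calafiore~\cite[Thm.~3]{cal26b}, with precursors in~\cite{cgc15,ccg26}. We include a short derivation from Theorem~\ref{Thm:Classical}.

\begin{Lemma}\label{Lem:Test}
In the setting of Theorem~\ref{Thm:Classical}, assign to each $z$ a set $S(z)$ of scenarios, by a rule fixed before sampling, and let $K=\#\{i:\delta^i\in S(z^*)\}$. For all integers $k\ge1$ and all $\varepsilon\in(0,1)$,
\begin{equation*}
\PP\{\PP_\delta(S(z^*))>\varepsilon,\ K<k\}\le\Phi(L,d+k,\varepsilon).
\end{equation*}
\end{Lemma}
\begin{proof}
Assume $L\ge d+k$, since otherwise the bound equals one. Let
\begin{align*}
a(z)&=\PP_\delta\{z\in\cZ_\delta,\ \delta\in S(z)\},\\
b(z)&=\PP_\delta\{z\in\cZ_\delta,\ \delta\notin S(z)\},
\end{align*}
so that $a+b+v=1$. Let $z_i$ be the solution without $\delta^i$ and $K_i=\#\{j\ne i:\delta^j\in S(z_i)\}$. Fix $0\le l<L-d$ and define the events
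\begin{align*}
\mathcal{A}_i&=\{K_i=l,\ z_i\in\cZ_{\delta^i},\ \delta^i\in S(z_i)\},\\
\mathcal{B}_i&=\{K_i=l,\ z_i\in\cZ_{\delta^i},\ \delta^i\notin S(z_i)\}.
\end{align*}
On both events $z^*=z_i$. As $\delta^i$ is independent of $(z_i,K_i)$, every bounded function $h\ge0$ satisfies
\begin{align*}
\EE[h(z^*)a(z^*)\II_{\mathcal{B}_i}]&=\EE[h(z_i)a(z_i)b(z_i)\II_{K_i=l}]\\
&=\EE[h(z^*)b(z^*)\II_{\mathcal{A}_i}].
\end{align*}
If $K=l$, then $\mathcal{B}_i$ occurs for every $i$ with $\delta^i\notin S(z^*)$ outside the subset given by Theorem~\ref{Thm:Classical}(a). Hence $\sum_i\II_{\mathcal{B}_i}\ge(L-d-l)\II_{K=l}$. If $\mathcal{A}_i$ occurs, then $K=l+1$ and $\delta^i\in S(z^*)$, so $\sum_i\II_{\mathcal{A}_i}\le(l+1)\II_{K=l+1}$. Sum the identity over $i$ and write $p_l=\PP\{K=l\mid z^*\}$. Since $h$ is arbitrary, almost surely
\begin{equation}\label{eq:ratio}
(L-d-l)\,a(z^*)\,p_l\le(l+1)\,b(z^*)\,p_{l+1}.
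\end{equation}

Define $\psi(t)=\Phi(L-d,k,\frac{\varepsilon-t}{1-t})$ for $t<\varepsilon$ and $\psi(t)=1$ for $t\ge\varepsilon$. This function is nondecreasing. We claim that, on the event $\PP_\delta(S(z^*))>\varepsilon$,
\begin{equation}\label{eq:cond}
\PP\{K<k\mid z^*\}\le\psi(v(z^*)).
\end{equation}
Drop the argument $z^*$. We may assume $v<\varepsilon$, and then $a>\varepsilon-v>0$. If $b=0$, then~\eqref{eq:ratio} gives $p_l=0$ for all $l<k$. If $b>0$, the probabilities $q_l$ of the $\mathrm{Bin}(L-d,\frac{a}{1-v})$ law satisfy~\eqref{eq:ratio} with equality. Thus $p_l/q_l$ is nondecreasing for $0\le l\le L-d$, and
\begin{equation*}
\frac{\sum_{l<k}p_l}{\sum_{l<k}q_l}\le\frac{\sum_{l\le L-d}p_l}{\sum_{l\le L-d}q_l}\le1 .
\end{equation*}
As $\sum_{l<k}q_l=\Phi(L-d,k,\frac a{1-v})\le\psi(v)$, this proves~\eqref{eq:cond}.

Let $U_{(1)}<\dots<U_{(L)}$ be the order statistics of $L$ independent uniform variables on $(0,1)$. By Theorem~\ref{Thm:Classical}(b), $v(z^*)$ is stochastically dominated by $U_{(d)}$. Given $U_{(d)}$, the $L-d$ larger points are uniform on $(U_{(d)},1)$, so $\psi(U_{(d)})=\PP\{U_{(d+k)}>\varepsilon\mid U_{(d)}\}$. The probability in the lemma is therefore at most
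$\EE[\psi(v(z^*))]\le\PP\{U_{(d+k)}>\varepsilon\}=\Phi(L,d+k,\varepsilon)$.
\end{proof}

\section{Scenario-based Stochastic MPC with shared samples}\label{Sec:Main}
Under Assumption~\ref{As:Samples}, any trajectory can be turned into a disturbance sequence for any model. The resulting constraints are dependent, but they become independent in groups once either sample set is held fixed.

\subsection{Scenario program}
A \emph{pairing} is a set $\cG\subseteq\{1,\dots,N\}\times\{1,\dots,M\}$ chosen independently of the samples. It defines an SP with $E=|\cG|$ sampled constraints:
\begin{equation}\label{eq:SP}
\begin{aligned}
\min_{z\in\cZ}\quad& c(z)\\
\text{s.t.}\quad& g(z,\vartheta^i,\xi^j)\le0\quad\text{for }(i,j)\in\cG .
\end{aligned}
\end{equation}
From now on $z^*$ is the solution of~\eqref{eq:SP}, and
\begin{equation*}
\Pi=\PP\{R(z^*)>\varepsilon_2\}
\end{equation*}
is the probability that it is infeasible for~\eqref{eq:FHOC}. The method of~\cite{ml22} uses the \emph{diagonal} pairing $\{(i,i)\}$. Our main result concerns the \emph{complete} pairing, which contains all $NM$ pairs.

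\begin{Theorem}\label{Thm:Main}
Let Assumptions~\ref{As:Samples} and~\ref{As:Convex} hold. For the complete pairing,
\begin{equation}\label{eq:main}
\Pi\le\Phi(M,d,\varepsilon_1)+\Phi(N,d+1,\varepsilon_2).
\end{equation}
In particular, for $\beta\in(0,1)$, the solution of~\eqref{eq:SP} is feasible for Problem~\eqref{eq:FHOC} with probability at least $1-\beta$ if
\begin{equation}\label{eq:sizes}
M\ge\frac{2}{\varepsilon_1}\Big(d+\ln\frac2\beta\Big),\qquad N\ge\frac{2}{\varepsilon_2}\Big(d+\ln\frac2\beta\Big).
\end{equation}
\end{Theorem}
\begin{proof}
Let $\mathcal{E}$ be the event that $\vartheta^i\in\cU(z^*)$ for some $i$.

First condition on the models. Then~\eqref{eq:SP} is an instance of~\eqref{eq:SP1} with scenarios $\xi^1,\dots,\xi^M$ and sets
\begin{equation*}
\cZ_\xi=\{z: g(z,\vartheta^i,\xi)\le0,\ i=1,\dots,N\}.
\end{equation*}
Its violation probability satisfies $v(z)\ge\max_iV(z,\vartheta^i)$, so $\mathcal{E}$ implies $v(z^*)>\varepsilon_1$. Applying Theorem~\ref{Thm:Classical}(b) and averaging over the models gives
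\begin{equation*}
\PP(\mathcal{E})\le\Phi(M,d,\varepsilon_1).
\end{equation*}

Now condition on the trajectories instead. The same program is an instance of~\eqref{eq:SP1} with scenarios $\vartheta^1,\dots,\vartheta^N$ and sets
\begin{equation*}
\cZ_\vartheta=\{z: g(z,\vartheta,\xi^j)\le0,\ j=1,\dots,M\}.
\end{equation*}
The rule $S(z)=\cU(z)$ depends on $\PP_\xi$, but not on any sample. Applying Lemma~\ref{Lem:Test} with $k=1$ and averaging over the trajectories gives
\begin{equation*}
\PP(\{R(z^*)>\varepsilon_2\}\setminus\mathcal{E})\le\Phi(N,d+1,\varepsilon_2).
\end{equation*}
The two estimates add up to~\eqref{eq:main}. The right-hand side of~\eqref{eq:explicit} is at most $2(k-1+\ln\frac1\beta)$, so~\eqref{eq:sizes} makes each term of~\eqref{eq:main} at most $\beta/2$.
\end{proof}

In~\cite{cgc15,ccg26,cal26b}, the user evaluates the additional property on the samples and counts the failures. Here that is impossible, because membership in $\cU(z^*)$ depends on the unknown $\PP_\xi$. The first half of the proof replaces this evaluation. Note also that the proof does not bring the joint violation probability $\EE_\vartheta[V(z^*,\vartheta)]$ down to $\varepsilon_1\varepsilon_2$. Problem~\eqref{eq:FHOC} does not ask for this, and we do not claim it.

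The first term of~\eqref{eq:main} is the bound of~\cite{pgl12} for known dynamics. Hence any $M$ with $\Phi(M,d,\varepsilon_1)<\beta$ works for every $\varepsilon_2$, provided that enough models are drawn. When models come from a posterior or a bootstrap, they require no further experiments.

\subsection{Scenarios construction}
With the sizes~\eqref{eq:sizes}, the complete pairing has on the order of $D^2/(\varepsilon_1\varepsilon_2)$ constraints, against $D/(\varepsilon_1\varepsilon_2)$ for~\eqref{eq:ML}. Extra constraints slow down the solver and can increase the optimal cost. We now show that most of them can be dropped.

\begin{Algorithm}[Random pairing]\label{Algo:Random}
Given $\rho\in(0,1]$:
\begin{enumerate}
\item draw independent Bernoulli variables $\omega_{ij}$ of mean $\rho$, for $i\le N$ and $j\le M$, independently of the samples;
\item solve~\eqref{eq:SP} with $\cG=\{(i,j):\omega_{ij}=1\}$.
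\end{enumerate}
\end{Algorithm}

\begin{Theorem}\label{Thm:Random}
Let Assumptions~\ref{As:Samples} and~\ref{As:Convex} hold. For every integer $k\ge1$ and every $\alpha\in(0,1)$, Algorithm~\ref{Algo:Random} satisfies
\begin{equation}\label{eq:random}
\Pi\le\frac1\alpha\,\Phi(M,d+k,\varepsilon_1)+\Phi(N,d,\lambda\varepsilon_2),
\end{equation}
where $\lambda=(1-\alpha)\big(1-(1-\rho)^k\big)$.
\end{Theorem}
\begin{proof}
Let $K(z,\vartheta)=\#\{j\le M: g(z,\vartheta,\xi^j)>0\}$ and
\begin{equation*}
Y=\PP_\vartheta\{K(z^*,\vartheta)<k\mid\vartheta\in\cU(z^*)\},
\end{equation*}
with $Y=0$ if $R(z^*)=0$. Thus $Y$ is the fraction of the unsafe models that fewer than $k$ trajectories expose.

Draw an infinite i.i.d.\ sequence from $\PP_\vartheta$, independent of everything else. Let $\hat\vartheta(z)$ be its first term in $\cU(z)$, and put $S(z)=\{\xi: g(z,\hat\vartheta(z),\xi)>0\}$. If there is no such term, put $S(z)=\emptyset$. Then $\PP_\xi(S(z))>\varepsilon_1$ exactly when $\hat\vartheta(z)$ exists.

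Condition on this sequence and on the models. Program~\eqref{eq:SP} is then an instance of~\eqref{eq:SP1} with the $M$ i.i.d.\ scenarios $(\xi^j,\omega_{1j},\dots,\omega_{Nj})$. Lemma~\ref{Lem:Test}, with membership in $S(z)$ decided by the first component, gives
\begin{equation*}
\PP\{\hat\vartheta(z^*)\text{ exists},\, K(z^*,\hat\vartheta(z^*))<k\}\le\Phi(M,d+k,\varepsilon_1).
\end{equation*}
Given the samples and the pairing, $\hat\vartheta(z^*)$ has law $\PP_\vartheta(\cdot\mid\cU(z^*))$ if $R(z^*)>0$, and almost surely does not exist otherwise. The left-hand side therefore equals $\EE[Y]$, and
\begin{equation*}
\PP\{Y>\alpha\}\le\Phi(M,d+k,\varepsilon_1)/\alpha .
\end{equation*}

Next condition on the trajectories. Now~\eqref{eq:SP} has the $N$ i.i.d.\ scenarios $(\vartheta^i,\omega_{i1},\dots,\omega_{iM})$, and its violation probability is
\begin{equation*}
v(z)=\EE_\vartheta\big[1-(1-\rho)^{K(z,\vartheta)}\big].
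\end{equation*}
If $R(z^*)>\varepsilon_2$ and $Y\le\alpha$, the models with $K(z^*,\vartheta)\ge k$ have probability greater than $(1-\alpha)\varepsilon_2$, so $v(z^*)>\lambda\varepsilon_2$. By Theorem~\ref{Thm:Classical}(b), this has probability at most $\Phi(N,d,\lambda\varepsilon_2)$.
\end{proof}

\begin{Corollary}\label{Cor:FirstOrder}
Fix $\kappa>0$ and $C>\kappa^{-1}\ln(1+1/\kappa)$. Under Assumptions~\ref{As:Samples} and~\ref{As:Convex}, and for $d\ge C$, run Algorithm~\ref{Algo:Random} with
\begin{equation*}
M=\Big\lceil\frac{(1+\kappa)d}{\varepsilon_1}\Big\rceil,\quad N=\Big\lceil\frac{(1+\kappa)d}{\varepsilon_2}\Big\rceil,\quad\rho=\frac Cd .
\end{equation*}
Then $\EE[E]\le C(2+\kappa)^2d/(\varepsilon_1\varepsilon_2)$ and $\Pi\le C_1e^{-C_2d}$, where $C_1,C_2>0$ depend only on $\kappa$ and $C$.
\end{Corollary}
\begin{proof}
The first claim follows from $\EE[E]=\rho NM$. The condition on $C$ says that $(1+\kappa)(1-e^{-C\kappa})>1$. Choose $\kappa'\in(0,\kappa)$ and $\alpha\in(0,1)$ such that
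\begin{equation*}
\tau=(1+\kappa)(1-\alpha)(1-e^{-C\kappa'})>1,
\end{equation*}
and take $k=\lceil\kappa'd\rceil$. The first binomial variable in~\eqref{eq:random} has mean at least $(1+\kappa)d$, while $d+k-1\le(1+\kappa')d$. The second has mean at least $\tau d$, because $(1-\rho)^k\le e^{-C\kappa'}$. Apply to both the Chernoff bound $\PP\{X\le t\}\le\exp(-(\mu-t)^2/(2\mu))$, valid for a binomial $X$ of mean $\mu\ge t\ge0$.
\end{proof}

We now turn to deterministic pairings. Let $M_i$ be the number of trajectories paired with model $i$, and $N_j$ the number of models paired with trajectory $j$. Define the effective sample sizes
\begin{equation*}
N_{\cG}=\frac{E^2}{\sum_iM_i^2},\qquad M_{\cG}=\frac{E^2}{\sum_jN_j^2}.
\end{equation*}
A pairing is \emph{balanced} if all $M_i$ are equal and all $N_j$ are equal. In that case $N_{\cG}=N$ and $M_{\cG}=M$.

\begin{Theorem}\label{Thm:Fixed}
Let Assumptions~\ref{As:Samples} and~\ref{As:Convex} hold.
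\begin{enumerate}
\item[(a)] Every nonempty deterministic pairing satisfies $\Pi\le4^de^{-1/\sigma}$, where
\begin{equation*}
\sigma=\frac{2}{M_{\cG}\varepsilon_1}+\frac{2}{N_{\cG}\varepsilon_2}+\frac{4}{E\varepsilon_1\varepsilon_2}.
\end{equation*}
\item[(b)] Suppose that $\cG$ consists of $L$ blocks with no samples in common, each a complete pairing of $\bar N$ models with $\bar M$ trajectories. Then $\Pi\le\Phi(L,d,\gamma)$, where
\begin{equation*}
\gamma=\big(1-(1-\varepsilon_1)^{\bar M}\big)\big(1-(1-\varepsilon_2)^{\bar N}\big).
\end{equation*}
\end{enumerate}
\end{Theorem}
\begin{proof}
(a) We withhold half of the data, an idea used for stable compression schemes in~\cite{bhmz20}. Withhold each model and each trajectory independently with probability $1/2$. Let $z'$ be the solution computed from the pairs of $\cG$ with neither member withheld. By Theorem~\ref{Thm:Classical}(a), at most $d$ pairs, involving at most $2d$ samples, determine $z^*$. Given the samples, $z'=z^*$ therefore has probability at least $4^{-d}$. Hence $4^{-d}\Pi\le\PP(\mathcal{F})$, where $\mathcal{F}$ is the event that $R(z')>\varepsilon_2$ and that $z'$ satisfies the constraints of all pairs of $\cG$ with both members withheld.

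Condition on which indices are withheld and on the retained samples. This fixes $z'$; suppose that $R(z')>\varepsilon_2$. Let $I$ be the set of withheld models that are unsafe for $z'$, and let $\nu(I)$ be the number of withheld trajectories paired with a member of $I$. Given the models, each of these trajectories causes a violation with probability at least $\varepsilon_1$, independently of the others. The conditional probability of $\mathcal{F}$ is thus at most the mean of $(1-\varepsilon_1)^{\nu(I)}$. This expression is nonincreasing in $I$, and $I$ contains each withheld model independently with probability $R(z')$. Replacing $R(z')$ by $\varepsilon_2$ can only increase its mean.

Averaging over the withheld indices gives $\PP(\mathcal{F})\le\PP\{X=0\}$, with $X$ defined as follows. Mark each trajectory with probability $\pi_1=\varepsilon_1/2$ and each model with probability $\pi_2=\varepsilon_2/2$, all independently. Let $X_e$ indicate that both members of the pair $e$ are marked, and let $X=\sum_{e\in\cG}X_e$. Janson's inequality~\cite[Thm.~2.18]{jlr00} states that
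\begin{equation*}
\PP\{X=0\}\le\exp\big(-(\EE X)^2/\bar\Delta\big),
\end{equation*}
where $\bar\Delta$ is the sum of $\EE[X_eX_{e'}]$ over all ordered $(e,e')$ with a common member, including $e=e'$. Here $\EE X=E\pi_1\pi_2$ and
\begin{equation*}
\bar\Delta\le E\pi_1\pi_2+\pi_1^2\pi_2\sum_iM_i^2+\pi_1\pi_2^2\sum_jN_j^2=\sigma(\EE X)^2 .
\end{equation*}

(b) Treat the blocks as $L$ i.i.d.\ scenarios. If $R(z)>\varepsilon_2$, a fresh block contains an unsafe model with probability greater than $1-(1-\varepsilon_2)^{\bar N}$. Given the models, the first unsafe one has a violation on some trajectory of the block with probability at least $1-(1-\varepsilon_1)^{\bar M}$. So $v(z)>\gamma$, and Theorem~\ref{Thm:Classical}(b) applies.
\end{proof}

For $\bar M=\bar N=1$, part (b) is exactly~\eqref{eq:ML}. For $\bar M=\lceil1/\varepsilon_1\rceil$ and $\bar N=\lceil1/\varepsilon_2\rceil$ we have $\gamma\ge(1-1/e)^2$, so $L=O(D)$ blocks suffice and
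\begin{equation*}
M=O\Big(\frac D{\varepsilon_1}\Big),\quad N=O\Big(\frac D{\varepsilon_2}\Big),\quad E=O\Big(\frac D{\varepsilon_1\varepsilon_2}\Big).
\end{equation*}

\subsection{Sample and computational complexity}
The following lower bounds hold for every pairing. They are worst-case statements, with no limit on the state dimension, and a particular plant may need fewer samples.

\begin{Theorem}\label{Thm:Lower}
Fix $d\ge1$ and $\beta\in(0,1)$. Suppose that a deterministic pairing gives $\Pi\le\beta$ for all problems with $d$ decision variables that satisfy Assumptions~\ref{As:Samples} and~\ref{As:Convex}. Then
\begin{gather}
\Phi(M,d,\varepsilon_1)\le\beta,\qquad\Phi(N,d,\varepsilon_2)\le\beta,\label{eq:low1}\\
\Phi(E,d,\varepsilon_1\varepsilon_2)\le\beta,\label{eq:low2}\\
\begin{aligned}
M\varepsilon_1\big(1-(1-\varepsilon_2)^{E/M}\big)&\ge(1-\beta)d,\\
N\varepsilon_2\big(1-(1-\varepsilon_1)^{E/N}\big)&\ge(1-\beta)d .
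\end{aligned}\label{eq:low3}
\end{gather}
For a random pairing with the same guarantee, \eqref{eq:low1} holds, and so does~\eqref{eq:low3} with $E$ replaced by its mean.
\end{Theorem}
\begin{proof}
Take $T=1$, $z=u\in\cZ=\mathbb{R}^d$ and a state of dimension $2J$. Let $\vartheta$ be a $J\times d$ matrix whose rows $\vartheta_l$ have norm at most one. Let $\xi$ be uniform on $\{1,\dots,J\}$, with $e_\xi$ the corresponding coordinate vector. In~\eqref{eq:dyn} put
\begin{equation*}
A=0,\qquad B(\vartheta)=\begin{bmatrix}\vartheta\\0\end{bmatrix},\qquad\eta=\begin{bmatrix}0\\\mathbf{1}-e_\xi\end{bmatrix}.
\end{equation*}
Use the constraint function $f(x,u)=\max_{l\le J}(|x^{(l)}|-x^{(J+l)})$ and the cost $c(z)=\|z-\bar z\|^2$, with $\|\bar z\|=1$. Since $z=0$ is always feasible, Assumption~\ref{As:Convex} holds. The constraint $g(z,\vartheta,\xi)\le0$ implies $\vartheta_\xi z=0$, and on the unit ball it is equivalent to this equation. Hence $z^*$ is the orthogonal projection of $\bar z$ onto the subspace defined by the sampled equations. Fix rational numbers $p_1\in(\varepsilon_1,1)$ and $p_2\in(\varepsilon_2,1)$. We use two distributions for $\vartheta$.

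\emph{First distribution.} Choose $J$ such that $p_1J$ is an integer and $p_1-d/J>\varepsilon_1$. Let $W$ have $p_1J$ nonzero rows, such that any $d$ vectors among these rows and $\bar z^\top$ are linearly independent. Let $\vartheta=W$ with probability $p_2$, and $\vartheta=0$ otherwise. Let $X$ count the trajectories $j$ that select a nonzero row of $W$ and are paired with a nonzero model.

If $X<d$, then $\bar z^\top$ is outside the span of the sampled rows, so $z^*\ne0$. At most $d-1$ nonzero rows of $W$ annihilate $z^*$. Thus $V(z^*,W)>\varepsilon_1$ and $R(z^*)=p_2>\varepsilon_2$. It follows that $\PP\{X<d\}\le\beta$ and, by Markov's inequality, $\EE X\ge(1-\beta)d$. On the other hand, $X$ is dominated by a $\mathrm{Bin}(M,p_1)$ variable, so $\Phi(M,d,p_1)\le\beta$. By concavity,
\begin{align*}
\EE X&=p_1\sum_j\big(1-(1-p_2)^{N_j}\big)\\
&\le Mp_1\big(1-(1-p_2)^{E/M}\big).
\end{align*}

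\emph{Second distribution.} Let $\vartheta=\chi sw^\top$ with independent factors: $\chi$ is Bernoulli of mean $p_2$, the vector $s\in\{0,1\}^J$ has independent entries of mean $p_1$, and $w$ is uniform on the unit sphere. For $J$ large, every $z\neq0$ in the unit ball has
\begin{equation*}
R(z)=p_2\,\PP\Big\{\frac1J\sum_ls_l>\varepsilon_1\Big\}>\varepsilon_2 .
\end{equation*}
Let $X$ now count the models $i$ with $\chi^i=1$ and $s^i_{\xi^j}=1$ for some $j$ paired with $i$. The sampled equations are $(w^i)^\top z=0$ for these models. If $X<d$, then $z^*\ne0$ almost surely. So again $\PP\{X<d\}\le\beta$ and $\EE X\ge(1-\beta)d$.

Given the trajectories, $X$ is a sum of $N$ independent Bernoulli variables, with means at most
\begin{equation*}
p_2\big(1-(1-p_1)^{M_i}\big)\le\min\big\{p_2,\ 1-(1-p_1p_2)^{M_i}\big\}.
\end{equation*}
Here we used that $t\mapsto1-(1-p_1t)^{M_i}$ is concave on $[0,1]$ and vanishes at zero. The last expression in the minimum is the probability that a $\mathrm{Bin}(M_i,p_1p_2)$ variable is positive. Hence $X$ is stochastically dominated both by $\mathrm{Bin}(N,p_2)$ and by $\mathrm{Bin}(E,p_1p_2)$, which gives $\Phi(N,d,p_2)\le\beta$ and $\Phi(E,d,p_1p_2)\le\beta$. By concavity, $\EE X\le Np_2(1-(1-p_1)^{E/N})$.

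Letting $p_1\downarrow\varepsilon_1$ and $p_2\downarrow\varepsilon_2$ proves~\eqref{eq:low1}--\eqref{eq:low3}. The examples do not depend on $\cG$. For a random pairing, apply the upper bounds on $X$ conditionally on $\cG$, and use Jensen's inequality in $E$.
\end{proof}

We draw four consequences.

\emph{The bound of~\cite{ml22}.} By~\eqref{eq:low2}, condition~\eqref{eq:ML} is exactly the worst-case requirement for the diagonal pairing. A sharper analysis of that program could not reduce its sample size in general.

\emph{Sharpness of Theorem~\ref{Thm:Main}.} The sufficient condition given by~\eqref{eq:main} differs from the necessary conditions~\eqref{eq:low1} in only two ways. The confidence parameter is shared between the two tails, and the second tail has one more term.

\emph{Balanced pairings.} Let $\varepsilon_1,\varepsilon_2,\beta\le1/2$ and put
\begin{equation*}
Q=\min\{M\varepsilon_1,\ N\varepsilon_2,\ E\varepsilon_1\varepsilon_2\}.
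\end{equation*}
A balanced pairing guarantees $\Pi\le\beta$ if $Q\ge12D$, and only if $Q\ge D/4$. Sufficiency follows from Theorem~\ref{Thm:Fixed}(a), since $\sigma\le8/Q$ and $\ln4<3/2$. For necessity, suppose that $\Phi(L,d,\varepsilon)\le\beta$ with $\varepsilon\le1/2$. Markov's inequality gives $L\varepsilon\ge d/2$, and $e^{-2L\varepsilon}\le(1-\varepsilon)^L\le\beta$ gives $L\varepsilon\ge\frac12\ln\frac1\beta$. Apply this to~\eqref{eq:low1} and~\eqref{eq:low2}.

\emph{Leading constants.} By~\eqref{eq:low3}, every pairing needs $M\ge(1-\beta)d/\varepsilon_1$ and $N\ge(1-\beta)d/\varepsilon_2$. As $d\to\infty$, Corollary~\ref{Cor:FirstOrder} is thus within a factor $1+\kappa$ of both minima. Its number of constraints must grow as $\kappa\to0$: if $M\varepsilon_1\le(1+\kappa)(1-\beta)d$, then~\eqref{eq:low3} forces $E\ge M\ln(1+\frac1\kappa)/\ln\frac1{1-\varepsilon_2}$.

\section{Numerical example}\label{Sec:Numerics}
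We evaluate the bounds for the example of~\cite{ml22}, where $d=26$, $\beta=10^{-5}$, $\varepsilon_1=0.1$ and $\varepsilon_2=0.3$. The figures are certified sample sizes, and no simulation is involved.

Condition~\eqref{eq:ML} requires $1776$ models and $1776$ trajectories, while $523$ trajectories suffice for known dynamics~\cite{ml22}. We have
\begin{align*}
\Phi(523,26,0.1)&<9.6\cdot10^{-6},\\
\Phi(185,27,0.3)&<0.4\cdot10^{-6}.
\end{align*}
Theorem~\ref{Thm:Main} therefore certifies the nested constraint with the same $523$ trajectories and $185$ models. The price is a program with $96\,755$ sampled constraints.

The saving grows as $\varepsilon_2$ decreases. Table~\ref{Tab} uses $\varepsilon_2=0.01$. All its entries come from~\eqref{eq:explicit}, with $\beta/2$ assigned to each term of~\eqref{eq:main} for the complete pairing. That pairing divides the number of trajectories by about $98$. The last row divides it by about $41$, with about $2.4$ times as many constraints as the diagonal pairing.

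\begin{table}[h]
\centering
\caption{Sufficient sizes for $d=26$, $\beta=10^{-5}$, $\varepsilon_1=0.1$, $\varepsilon_2=0.01$.}\label{Tab}
\begin{tabular}{lrrr}
\hline
Pairing & $M$ & $N$ & $E$\\
\hline
Diagonal~\cite{ml22} & 60\,506 & 60\,506 & 60\,506\\
Complete & 620 & 6\,340 & 3\,930\,800\\
Blocks, $\bar M=1$, $\bar N=100$ & 955 & 95\,500 & 95\,500\\
Blocks, $\bar M=10$, $\bar N=100$ & 1\,470 & 14\,700 & 147\,000\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and future work}\label{Sec:Conclusion}
For convex, uniquely solvable scenario programs with a fixed cost and independently sampled models and trajectories, the sample requirements of the two levels of a nested chance constraint add instead of multiplying. The product $\varepsilon_1\varepsilon_2$ remains only in the number of constraints, where it is unavoidable in the worst case.

Two quantitative questions remain. We do not know whether $d+1$ can be replaced by $d$ in~\eqref{eq:main}. The constraint overhead in Corollary~\ref{Cor:FirstOrder} also exceeds the lower bound from~\eqref{eq:low3} by a factor of order $1/\kappa$ as $\kappa\to0$. Finally, as in~\cite{ml22}, the guarantees concern a single finite horizon problem. Recursive feasibility and closed-loop guarantees are left open.

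\end{document}
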